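# Displacement limits of simple gaits for Purcell-type swimmers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaits that maximize the displacement per cycle of a three-link microswimmer are usually sought among symmetric closed curves in the plane of joint angles, under a bound on these angles. In this work, we determine how far such gaits can be improved when they must remain *simple*, i.e. free of self-intersections, but their length and curvature are unrestricted. We consider Purcell's resistive-force model with any drag ratio $\chi>1$, with or without a central sphere. We prove that the displacement of simple symmetric gaits is unbounded under every joint bound, and that no such gait is a local maximum with respect to uniformly small perturbations. For equal slender links, we find a sharp threshold $\phi^*\approx0.810$ rad. Under smaller joint bounds, the best displacement at gait length $\ell$ is $O(\sqrt{\log\ell})$, whereas under larger bounds it is of order $\ell$. Linear growth also holds for the calibrated robot model of Berkovich Lahav, Wiezel and Or, under every bound of at least $\pi/2$. The main tool applies to any planar kinematic locomotor with two shape variables. On a convex polygon of shapes where the rotational curvature is positive and has integral below $2\pi$, it gives an exact formula for the closure of the set of motions generated by simple arcs between two boundary points.

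## I. Introduction

At low Reynolds number, a swimmer's net motion depends only on the closed path, or gait, traced by its shape. The standard example is Purcell's three-link swimmer [1], whose equations were derived in [2]. Its displacement per cycle has been improved in several steps. The work [3] computed an optimal stroke of moderate amplitude. The comment [4] gained about 14% with a dumbbell, whose two lobes are joined by a narrow corridor. The work [5] imposed bounds on the joint angles and solved the resulting conditions of Pontryagin's Maximum Principle (PMP). Most recently, Berkovich Lahav, Wiezel and Or [6] calibrated a model with a central sphere to a swimming robot. Under a joint bound of 2.8 rad they found three symmetric gaits, the second and third of which exceed the first by 55% and 104%.

It is natural to ask where these improvements end. Displacement per cycle does not charge for time or energy, as remarked in [5], and it can trivially be multiplied by tracing a loop repeatedly. The question is therefore meaningful for *simple* gaits, which enclose each point at most once. For these, the geometric method of [5], [6], [7] predicts a finite answer. It approximates the displacement by the integral of a height function over the enclosed region, and this cannot exceed the integral of the function's absolute value over all admissible shapes. The leading error of this approximation was studied in [8]. To our knowledge, the true supremum over simple gaits has not been determined.

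Our method draws on the theory of braids. Braids act on tuples of planar rotations through the Burau and Gassner representations (see [9]). These preserve a Hermitian form, which is definite for small positive angles [10], [11], [12]. Thurston [13] interpreted forms of this kind as areas, and density theorems for related unitary representations appear in [14]. The finite-dimensional facts that we use are thus known in substance, and we reprove them in the form needed. Our contributions are a continuum version of the invariant for a smooth connection, the exact range of motions that it determines, and the consequences for swimmers.

In this work, we first compute the curvatures of the swimmer model of [6]. Next, we find the exact range of motions of simple arcs in a convex polygon where the rotational curvature is positive, with integral below $2\pi$ (Theorem 1). We deduce that every simple symmetric gait can be given arbitrarily large displacement by modifying it in two arbitrarily small discs (Theorem 2). We then show that the growth of displacement with gait length is governed by the sign of the *rotational* curvature, although the gaits have no net rotation (Theorems 3 and 4). Finally, we locate the threshold between the two regimes for Purcell's equal-link swimmer, and show that the robot model of [6], at its bound of 2.8 rad, is in the linear regime.

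## II. The three-link swimmer model and its curvatures

This section sets up the model and the class of gaits, and states the properties of the model that are used later.

### A. Equations of motion

We choose units in which the side links have unit length and unit axial drag coefficient. The central link has length $l_0=2h>0$ and axial drag coefficient $\rho>0$, and carries a sphere of radius $r_s\ge0$ at its midpoint. The ratio of normal to axial drag is $\chi$. **We assume $\chi>1$ throughout**, and write $\varepsilon=\chi-1$. With $K=6\pi\mu r_s$, the central body's axial, normal and rotational resistances are

$$k_x=2\rho h+K,\qquad k_y=2\chi\rho h+K,\qquad m=\tfrac23\chi\rho h^3+\tfrac43Kr_s^2. \tag{1}$$

*Purcell's equal-link swimmer* has $h=\frac12$, $\rho=1$, $\chi=2$ and $r_s=0$. The *robot model* of [6] has $\chi=3.598$ and $r_s/l_0=6.92/7.1$.

Let $\Phi=(\phi_1,\phi_2)^T$ be the joint angles, and let $(u,v,\omega)$ be the velocity of the central link in its own frame. The hinge velocities, normals and angular rates of the side links are

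$$\mathbf w_{1,2}=(u,\,v\pm h\omega)^T,\qquad \mathbf n_{1,2}=(\mp\sin\phi_{1,2},\,\cos\phi_{1,2})^T,\qquad \omega_{1,2}=\dot\phi_{1,2}\pm\omega .$$

The dissipated power is

$$P=k_xu^2+k_yv^2+m\omega^2+\sum_{j=1}^2\Big(|\mathbf w_j|^2+\varepsilon(\mathbf w_j\!\cdot\mathbf n_j)^2+\chi\omega_j\,\mathbf w_j\!\cdot\mathbf n_j+\tfrac{\chi}{3}\omega_j^2\Big). \tag{2}$$

Force and torque balance read $\partial P/\partial(u,v,\omega)=0$. Writing $z=x+iy$ for the position of the central link and $\theta$ for its orientation, we obtain

$$d\theta=a,\qquad dz=e^{i\theta}b, \tag{3}$$

where $a$ and $b=b_x+ib_y$ are real-analytic one-forms on the shape plane.

Solving (3) from $(0,0)$ along a path $\gamma$ gives its *motion* $g(\gamma)=(\theta(\gamma),z(\gamma))$. Under concatenation of paths, motions multiply by the rule

$$(\theta,z)(\theta',z')=(\theta+\theta',\,z+e^{i\theta}z').$$

Reversing a path inverts its motion.

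All arcs below are piecewise smooth, with nonzero tangents and no cusps. A simple arc of this kind is a uniform limit of simple inscribed polygonal arcs. We use the standard fact that, when paths of bounded length converge uniformly, the solutions of (3) and line integrals along them converge as well.

### B. Simple symmetric gaits

Let $\sigma=(\phi_1+\phi_2)/2$ and $\delta=(\phi_2-\phi_1)/2$. The quarter-gait sector $|\phi_1|\le\phi_2\le\phi_{max}$ of [6] becomes the triangle

$$\Sigma=\{\sigma\ge0,\ \delta\ge0,\ \sigma+\delta\le\phi_{max}\}.$$

A *quarter* is a simple arc $\gamma$ in $\Sigma$ from the axis $\delta=0$ to the axis $\sigma=0$, which avoids the origin and meets the axes only at its endpoints. Reflecting it in both axes gives a simple closed curve with $|\phi_j|\le\phi_{max}$, which we call a *simple symmetric gait*.

The reflection $\sigma\mapsto-\sigma$ takes $(a,b)$ to $(a,-b)$, and $\delta\mapsto-\delta$ takes it to $(-a,-\bar b)$; see [15]. The first two quarters therefore generate $(0,2z(\gamma))$, and the last two generate $(0,2\overline{z(\gamma)})$. Thus the gait produces a pure translation along the $x$ axis, by

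$$X=4\operatorname{Re}z(\gamma). \tag{4}$$

We denote by $X_{max}(\ell)$ the supremum of $|X|$ over quarters of Euclidean length at most $\ell$.

### C. Rotational and translational curvature

Define a real function $\kappa$ and a complex function $\tau$ by

$$da=\kappa\,d\sigma\wedge d\delta,\qquad db+i\,a\wedge b=\tau\,d\sigma\wedge d\delta. \tag{5}$$

A small counterclockwise loop produces, per unit enclosed area, a rotation $\kappa$ and a translation $\tau$. In particular, $\operatorname{Re}\tau$ is the displacement height function in the frame of the central link.

The polynomial

$$\Pi_1(V)=400+72V-534V^2-468V^3-159V^4-36V^5-4V^6 \tag{6}$$

has exactly one positive root $V^*$, by Descartes' rule of signs. It satisfies $0.689<V^*<0.690$. We set

$$\phi^*=\arccos V^*\approx0.810\ \text{rad}\approx46.4^\circ .$$

**Proposition 1.**

1. *The function $\kappa$ vanishes on $\sigma=0$ but is not identically zero. The function $\tau(0,\delta)$ is not identically zero.*
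2. *Suppose that $\chi\ge2$, and that $r_s=0$ or $r_s\ge l_0/4$. If $\phi_{max}\ge\pi/2$, then $\kappa$ takes both signs inside $\Sigma$.*
3. *Consider Purcell's equal-link swimmer. If $\phi_{max}<\phi^*$, then the analytic function $\kappa/\sigma$ is positive on all of $\Sigma$, and $\iint_\Sigma\kappa<2\pi$. If $\phi_{max}>\phi^*$, then $\kappa$ takes both signs inside $\Sigma$.*

The proof is an explicit calculation, given in Appendix A.

## III. The range of motions generated by simple arcs

In this section, $a$ and $b$ are arbitrary smooth one-forms, so the results apply to any system of the form (3). We introduce an area invariant and then show that it determines which motions simple arcs can generate.

### A. An area invariant

The motion $(\theta,z)$ of a loop $\lambda$ with $\theta\notin2\pi\mathbb Z$ is a rotation about the *center* $c=z/(1-e^{i\theta})$. Let $z(t)$ be the trajectory of the body along $\lambda$. Twice the signed area that it sweeps about the center is

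$$S(\lambda)=\int\operatorname{Im}\big(\overline{z(t)-c}\;dz(t)\big)=\int\operatorname{Im}\big(\overline{z(t)}\,dz(t)\big)+\tfrac12|z|^2\cot\tfrac\theta2 . \tag{7}$$

Cancelling a retraced segment does not change $S$. Neither does replacing $\lambda$ by $\gamma\lambda\gamma^{-1}$. Indeed, the trajectory along $\gamma^{-1}$ is the trajectory along $\gamma$, rotated about the center and reversed. In particular, $S$ does not depend on the base point.

For $\theta_1,\theta_2\ge0$ with $0<\theta_1+\theta_2<2\pi$, define

$$f(\theta_1,\theta_2)=\frac{2\sin(\theta_1/2)\sin(\theta_2/2)}{\sin((\theta_1+\theta_2)/2)} .$$

**Lemma 1.** *Let $\lambda_1,\lambda_2$ be loops with a common base point, motions $(\theta_j,z_j)$ and centers $c_j$. Suppose that $\theta_j>0$ and $\theta_1+\theta_2<2\pi$. Let $c$ be the center of $\lambda_1\lambda_2$, and let $f=f(\theta_1,\theta_2)$. Then*

$$S(\lambda_1)+S(\lambda_2)-S(\lambda_1\lambda_2)=f\,|c_1-c_2|^2=\frac{|z_1-c(1-e^{i\theta_1})|^2}{f}. \tag{8}$$

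*Proof.* Put $s_j=\sin(\theta_j/2)$ and $\psi=(\theta_1+\theta_2)/2$. By (7), the left side equals

$$\tfrac12|z_1|^2\cot\tfrac{\theta_1}2+\tfrac12|z_2|^2\cot\tfrac{\theta_2}2-\tfrac12|z_1+e^{i\theta_1}z_2|^2\cot\psi-\operatorname{Im}(\bar z_1e^{i\theta_1}z_2).$$

Substitute $z_j=-2is_je^{i\theta_j/2}c_j$. The coefficient of $|c_j|^2$ is $2s_j^2(\cot\frac{\theta_j}2-\cot\psi)=f$. The mixed terms are

$$-4s_1s_2\big[\cot\psi\operatorname{Re}(e^{i\psi}\bar c_1c_2)+\operatorname{Im}(e^{i\psi}\bar c_1c_2)\big]=-2f\operatorname{Re}(\bar c_1c_2).$$

This proves the first equality. Next, $(1-e^{2i\psi})(c-c_1)=e^{i\theta_1}(1-e^{i\theta_2})(c_2-c_1)$. Hence $|z_1-c(1-e^{i\theta_1})|=2s_1|c_1-c|=f|c_1-c_2|$, which proves the second. ∎

Let $D$ be a closed simple polygon with $\kappa>0$ on $D$ and $\iint_D\kappa<2\pi$. Its counterclockwise boundary satisfies $\theta(\partial D)=\iint_D\kappa$. We define

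$$Q(D)=\iint_D\Big(\frac{|\tau|^2}{\kappa}\,d\sigma\wedge d\delta+2\,b_x\wedge b_y\Big)-S(\partial D). \tag{9}$$

A *crosscut* of $D$ is a simple arc that joins two distinct boundary points and otherwise lies in the interior. If a polygonal crosscut divides $D$ into $D_1$ and $D_2$, then Lemma 1 gives

$$Q(D)=Q(D_1)+Q(D_2)+f\,|c_1-c_2|^2. \tag{10}$$

**Lemma 2.** *We have $Q(D)\ge0$. Moreover, $D$ has arbitrarily fine triangulations $\{T_j\}$ with $\sum_jQ(T_j)$ arbitrarily small.*

*Proof.* Cut $D$ into triangles along diagonals. Then cut each triangle into four along its three midlines, and repeat. Every cut is a crosscut of the piece being cut, so $Q(D)\ge\sum_jQ(T_j)$ by (10).

At mesh size $d$ there are $O(d^{-2})$ triangles, each with area $|T|$ comparable to $d^2$. Taylor expansion of (3) at a vertex of $T$ gives

$$\theta(\partial T)=\kappa|T|+O(d^3),\qquad z(\partial T)=\tau|T|+O(d^3),$$

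$$\int\operatorname{Im}(\bar z\,dz)=2\iint_Tb_x\wedge b_y+O(d^3).$$

Since $\kappa$ is bounded away from zero, the last term of (7) is $|\tau|^2|T|/\kappa+O(d^3)$. Hence $Q(T)=O(d^3)$ and $\sum_jQ(T_j)=O(d)$. Let $d\to0$. ∎

### B. The exact range

Let $\Omega$ be a closed convex polygon, and let $\Phi_0\ne\Phi_1$ be two of its boundary points. Let $\gamma_\partial$ be the counterclockwise boundary arc from $\Phi_0$ to $\Phi_1$. We describe a crosscut $\gamma$ from $\Phi_0$ to $\Phi_1$ by the motion of the loop $\gamma_\partial\gamma^{-1}$, which determines $g(\gamma)$.

**Theorem 1.** *Suppose that $\kappa>0$ on $\Omega$ and $\Theta=\iint_\Omega\kappa<2\pi$. Let $c$ be the center of $\partial\Omega$, based at $\Phi_0$. As $\gamma$ ranges over the crosscuts from $\Phi_0$ to $\Phi_1$, the closure of the set of motions $g(\gamma_\partial\gamma^{-1})$ is exactly*

$$\Big\{(\theta,z):\ 0\le\theta\le\Theta,\quad |z-c(1-e^{i\theta})|^2\le Q(\Omega)\,f(\theta,\Theta-\theta)\Big\}. \tag{11}$$

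*Proof.* To show that every such motion lies in (11), we may assume by approximation that $\gamma$ is polygonal. It divides $\Omega$ into $D_1$, bounded by $\gamma_\partial\gamma^{-1}$, and $D_2$. Then $\theta=\iint_{D_1}\kappa\in(0,\Theta)$. By (8), (10) and Lemma 2,

$$\frac{|z-c(1-e^{i\theta})|^2}{f(\theta,\Theta-\theta)}=Q(\Omega)-Q(D_1)-Q(D_2)\le Q(\Omega).$$

In Appendix B we construct polygonal crosscuts whose motions approach any given point of (11). ∎

The bound does not depend on the length of the arc. Evaluating it takes only area integrals over $\Omega$ and one solution of (3) along $\partial\Omega$.

The largest value of $f(\theta,\Theta-\theta)$ is $\tan(\Theta/4)$, attained at $\theta=\Theta/2$. Also, $z(\gamma)=e^{-i\theta}(z(\gamma_\partial)-z)$. We obtain the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 1, let*

$$R=\sqrt{Q(\Omega)\tan(\Theta/4)},\qquad R_0=|z(\gamma_\partial)|+2|c|.$$

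*Every crosscut from $\Phi_0$ to $\Phi_1$ satisfies $|z(\gamma)|\le R+R_0$. The closure of the set of values $z(\gamma)$ contains a disc of radius $R$, centered within $R_0$ of the origin.*

The case $\kappa<0$ reduces to this one on replacing $(a,b)$ by $(-a,\bar b)$. This reverses the sign of $\kappa$ and preserves $|\tau|$ and $\operatorname{Re}z$.

## IV. Maximal displacement of simple gaits for a three-link swimmer

We now return to the swimmer. The key observation is that $\kappa$ vanishes on the axis $\sigma=0$, while $\tau$ does not vanish identically there. The integral (9) therefore diverges at this axis, which every quarter must reach.

### A. Absence of local maxima

**Theorem 2.** *Consider any swimmer of Section II and any $\phi_{max}>0$. Let $\gamma$ be a quarter, and let $r,M>0$. There is a quarter with $X>M$, and another with $X<-M$, each of which coincides with $\gamma$ outside the disc of radius $r$ about the final point of $\gamma$. The same holds if all quarters are also required to satisfy $\phi_2\ge\phi_{min}$, where $\phi_{min}<\phi_{max}$.*

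*Proof.* Decrease $r$ so that the closed disc meets $\gamma$ in a single terminal subarc, and delete that subarc. Let $W$ be the intersection of the open disc with the interior of the admissible region. It is convex and disjoint from the remaining arc, and its boundary contains a segment of the axis $\sigma=0$.

By Proposition 1(1) and analyticity, $\kappa=\sigma^j\tilde\kappa$ for some $j\ge1$, where $\tilde\kappa(0,\delta)$ has only isolated zeros. The zeros of $\tau(0,\delta)$ are isolated too. We can therefore choose a small rectangle $\Omega_0=[0,\eta_0]\times[\delta_1,\delta_2]$, with its left side interior to that segment and the rest in $W$, such that $\tilde\kappa$ and $\tau$ have no zeros on $\Omega_0$ and $\iint_{\Omega_0}|\kappa|<2\pi$. We may assume that $\tilde\kappa>0$ there.

Fix two points $\Phi_0,\Phi_1$ on the right side of $\Omega_0$. Join the remaining arc to $\Phi_0$, and join $\Phi_1$ to the axis $\sigma=0$, by disjoint polygonal arcs through $W\setminus\Omega_0$. Every polygonal crosscut $\gamma'$ of $\Omega_\eta=[\eta,\eta_0]\times[\delta_1,\delta_2]$ from $\Phi_0$ to $\Phi_1$ completes these arcs to a quarter. Its displacement is

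$$X=4\operatorname{Re}\big(e^{i\psi}z(\gamma')\big)+O(1),$$

where $\psi$ is the fixed rotation accumulated before $\Phi_0$, and the error is bounded independently of $\gamma'$ and $\eta$.

As $\eta\to0$, the rotation of $\partial\Omega_\eta$ tends to a limit in $(0,2\pi)$. Hence $S(\partial\Omega_\eta)$ and $R_0$ stay bounded. Since $\iint_{\Omega_\eta}|\tau|^2/\kappa\to\infty$, we get $R\to\infty$. Corollary 1 completes the proof. ∎

Thus no simple symmetric gait is a local maximum of displacement in the uniform topology. This is consistent with the PMP computations in [5], [6], which solve necessary conditions. Our perturbations are small in position, but not in tangent direction or in length.

### B. Growth when the rotational curvature has one sign

We say that a quarter has *margin* $\eta$ if its part in the strip $0\le\sigma\le\eta$ is a single segment perpendicular to the axis $\sigma=0$. Let $X_\eta$ be the supremum of $|X|$ over such quarters, of any length.

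**Theorem 3.** *Suppose that $\kappa/\sigma$ has no zeros on $\Sigma$ and that $\Theta=\iint_\Sigma|\kappa|<2\pi$. Define*

$$\Lambda=\tan\frac\Theta4\int_0^{\phi_{max}}\frac{|\tau(0,\delta)|^2}{|\partial_\sigma\kappa(0,\delta)|}\,d\delta .$$

*Then $\Lambda>0$, and*

$$X_\eta=4\sqrt{\Lambda\log(1/\eta)}+O(1)\qquad(\eta\to0), \tag{12}$$

$$X_{max}(\ell)\le4\sqrt{2\Lambda\log\ell}+O(1)\qquad(\ell\to\infty). \tag{13}$$

*Proof.* Positivity of $\Lambda$ follows from Proposition 1(1) and analyticity. We may assume $\kappa/\sigma>0$.

Apply Corollary 1 to the triangle $\Sigma_\eta=\Sigma\cap\{\sigma\ge\eta\}$. Its total rotation is $\Theta+O(\eta^2)$. Hence $S(\partial\Sigma_\eta)$ and $R_0$ are bounded, uniformly in the choice of endpoints. Since $\sigma|\tau|^2/\kappa$ is smooth on $\Sigma$, (9) gives

$$R^2=\Lambda\log(1/\eta)+O(1).$$

A quarter with margin $\eta$ consists of a simple arc between the two legs of $\Sigma_\eta$, followed by a segment that contributes $O(\eta)$ to $z$. The arc may touch the hypotenuse, but an arbitrarily slight contraction toward $(\eta,0)$ makes it a crosscut. Conversely, every crosscut between the midpoints of the legs extends to a quarter with margin $\eta$. Corollary 1 and (4) now give $X_\eta=4R+O(1)$, which is (12).

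Next, take any quarter of length at most $\ell$. Apply the homothety centered at $(\phi_{max},0)$ that maps $\Sigma$ onto $\Sigma_\eta$, and append the final segment. This gives a quarter with margin $\eta$. The homothety moves points by $O(\eta)$ and scales tangent vectors by $1-O(\eta)$. By (3), it changes $\theta(t)$ by $O(\eta\ell)$, and hence changes $z$ by $O(\eta\ell^2)$. Taking $\eta=\ell^{-2}$ in (12) gives (13). ∎

### C. Growth when the rotational curvature changes sign

When $\kappa$ changes sign, a much faster mechanism is available. The swimmer follows a spiral corridor whose turns have no net rotation, so that it travels along a line. It then rotates slightly by tracing a small lobe, and leaves through the same corridor. The return trip is rotated relative to the outward trip, so the two fail to cancel by an amount proportional to the number of turns.

**Theorem 4.** *If $\kappa$ takes both signs inside $\Sigma$, then there are constants $C_1,C_2>0$ such that*

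$$C_1\ell\le X_{max}(\ell)\le C_2\ell\qquad\text{for all sufficiently large }\ell .$$

*Proof.* The upper bound holds because $b$ is bounded on $\Sigma$.

For the lower bound, fix interior points $\Phi_+$ and $\Phi_-$ at which $\kappa$ is positive and negative, respectively. Fix also $\delta_0\in(0,\phi_{max})$ with $\tau(0,\delta_0)\ne0$. Let $\gamma'\gamma''$ be a short straight quarter, split at its midpoint $O$, which separates these three points from the origin.

Given a point $\Phi$ with $\kappa(\Phi)\ne0$, form a loop as follows. Go straight from $O$ to a small square centered at $\Phi$, circle the square counterclockwise, and return. As the square shrinks, the center of this loop tends to

$$z_\Phi+e^{i\theta_\Phi}\,i\,\tau(\Phi)/\kappa(\Phi),$$

where $(\theta_\Phi,z_\Phi)$ is the motion along the segment from $O$ to $\Phi$. This expression tends to infinity as $\Phi\to(0,\delta_0)$.

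Choose $\Phi$ near $(0,\delta_0)$, off the lines through $O$ and $\Phi_\pm$, and pair it with whichever of $\Phi_\pm$ has the opposite sign of $\kappa$. By adjusting the sizes of the two squares, we obtain loops $\lambda_1,\lambda_2$ that meet only at $O$ and satisfy

$$\theta_2=-\theta_1,\qquad 0<|\theta_1|<\pi,\qquad c_1\ne c_2 .$$

Number them so that $\gamma'\lambda_1\lambda_2\gamma''$ can be perturbed into a simple arc. The loop $\lambda=\lambda_1\lambda_2$ generates the pure translation

$$t=(1-e^{i\theta_1})(c_1-c_2)\ne0 .$$

For $j=1,2$, the path $\gamma'\lambda_j\gamma''$ becomes a quarter when its doubled segment is opened into a thin corridor. Apply to this quarter $N$ Dehn twists about a simple closed curve that closely surrounds $\lambda_1\cup\lambda_2$. The result is again a quarter. In a thin neighborhood of the graph $\gamma'\cup\gamma''\cup\lambda_1\cup\lambda_2$, it is homotopic to

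$$\gamma_{j,N}=\gamma'\,\lambda^N\lambda_j\lambda^{-N}\,\gamma''.$$

By Lemma 3 in Appendix B, there is a quarter of length $O(N)$ whose value of $z$ is within $1$ of $z(\gamma_{j,N})$. The multiplication rule gives

$$z(\gamma_{j,N})=z(\gamma_{j,0})+N\,e^{i\theta(\gamma')}\,t\,(1-e^{i\theta_j}).$$

The two coefficients of $N$ are nonzero, and their ratio $-e^{-i\theta_1}$ is not real. At least one of them therefore has a nonzero real part, and (4) gives the lower bound. ∎

### D. Results for Purcell's swimmer and the robot model

Combining Proposition 1 with Theorems 2–4 gives the following.

**Corollary 2.**

1. *For Purcell's equal-link swimmer with $0<\phi_{max}<\phi^*$, $X_{max}(\ell)$ tends to infinity but is $O(\sqrt{\log\ell})$, and (12) holds.*
2. *For the same swimmer with $\phi_{max}>\phi^*$, $X_{max}(\ell)$ is of order $\ell$.*
3. *For $\phi_{max}\ge\pi/2$, $X_{max}(\ell)$ is of order $\ell$ whenever $\chi\ge2$ and either $r_s=0$ or $r_s\ge l_0/4$. This covers Purcell's swimmer with any central link length, and the robot model of [6] at $\phi_{max}=2.8$ rad.*

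The gains of 55% and 104% in [6] can therefore be replaced by any factor, with the same model, symmetries and upper joint bound, and without self-intersections. Along the gaits built in Theorem 4, both the body orientation and the integral of the height function stay bounded as $N\to\infty$. Hence a bound on intermediate rotation does not by itself bound the error of the height-function approximation.

The threshold also appears in Lighthill's efficiency. For a quarter of length $\ell$ with optimal, constant-power pacing [2], the efficiency is comparable to $X^2/\ell^2$, since the power metric is comparable to the Euclidean metric on $\Sigma$. For the equal-link swimmer below $\phi^*$, long simple symmetric gaits thus have efficiency $O(\ell^{-2}\log\ell)$. Above $\phi^*$, there are arbitrarily long ones whose efficiency stays above a positive constant.

## V. Conclusion

We showed that joint bounds, symmetry and simplicity do not make the maximal displacement of a Purcell-type swimmer finite. On a convex polygon where the rotational curvature has one sign and total below $2\pi$, the motions of simple arcs are bounded, and the single number $Q$ gives the sharp bound. This number weights the squared translational curvature by the inverse of the rotational curvature. It diverges at a symmetry axis of the swimmer, which rules out local maxima in the uniform topology. A sign change of the rotational curvature inside the sector yields linear growth. A well-posed displacement problem thus needs a further restriction, such as a bound on gait length or energy per cycle at a fixed period.

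Our results have several limitations. First, the gaits constructed here have many narrow folds and would demand very precise joint control. We do not claim that they are faster or more efficient than the gaits of [6]. Second, (12) is sharp, but (13) is only an upper bound. The exact growth in $\ell$ for $\phi_{max}\le\phi^*$ remains open. Finally, we have not examined whether the PMP gaits are local maxima under perturbations that are also small in tangent direction.

## Appendix A. Proof of the curvature properties

This appendix proves Proposition 1.

**The rotational connection.** Let $\mathbf N=(\mathbf n_1\ \mathbf n_2)$, $\mathbf D=\operatorname{diag}(k_x+2,k_y+2)$, $\mathbf e=(1,-1)^T$ and $\mathbf w=(u,v)^T$. Set

$$\mathbf g=\Big(\tfrac\chi2+\varepsilon h\cos\phi_1,\ -\tfrac\chi2-\varepsilon h\cos\phi_2\Big)^T,\qquad \nu=\tfrac23-\tfrac{\chi}{2\varepsilon},\qquad m'=m+2h^2+\chi\nu .$$

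The balance equations obtained from (2) are

$$\begin{aligned}
(\mathbf D+\varepsilon\mathbf N\mathbf N^T)\mathbf w+\mathbf N\big(\mathbf g\,\omega+\tfrac\chi2\dot\Phi\big)&=0,\\
\mathbf g^T\mathbf N^T\mathbf w+\big(m'+|\mathbf g|^2/\varepsilon\big)\omega+\tfrac\chi2(\mathbf g/\varepsilon+\nu\mathbf e)^T\dot\Phi&=0 .
\end{aligned}\tag{A1}$$

With $\mathbf M=\mathbf I+\varepsilon\mathbf N^T\mathbf D^{-1}\mathbf N$, we have $\mathbf N^T(\mathbf D+\varepsilon\mathbf N\mathbf N^T)^{-1}\mathbf N=(\mathbf I-\mathbf M^{-1})/\varepsilon$. Eliminating $\mathbf w$ gives

$$a=-\frac{\chi}{2\Delta}(\mathbf y+\nu\mathbf e)^Td\Phi,\qquad \mathbf y=\mathbf M^{-1}\mathbf g/\varepsilon,\qquad \Delta=m'+\mathbf g^T\mathbf y .$$

Here $\Delta>0$, because it is a Schur complement of the positive definite resistance matrix.

Introduce

$$U=\cos\sigma,\quad V=\cos\delta,\quad s=\sin\sigma\sin\delta,\quad \alpha=\frac{2\varepsilon}{k_x+2},\quad \beta=\frac{2\varepsilon}{k_y+2},\quad G=\frac\chi\varepsilon+2hUV .$$

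Note that $\alpha>\beta>0$. In the basis $(1,\pm1)^T/\sqrt2$, the vector $\sqrt2\,\mathbf g/\varepsilon$ has components $(2hs,G)$. The matrix $\mathbf M$ has off-diagonal entry $(\beta-\alpha)UVs$ and diagonal entries

$$M_+=1+U^2\big(\alpha(1-V^2)+\beta V^2\big),\qquad M_-=1+(1-U^2)\big(\alpha V^2+\beta(1-V^2)\big).$$

Consequently $a=\frac{\chi}{2\Delta}(A\,d\delta-sB\,d\sigma)$, where

$$\begin{aligned}
A&=2\nu+\frac{M_+G+2h(\alpha-\beta)UVs^2}{\det\mathbf M},\qquad B=\frac{2hM_-+(\alpha-\beta)UVG}{\det\mathbf M},\\
\Delta&=m'+\tfrac\varepsilon2\big(2hs^2B+G(A-2\nu)\big).
\end{aligned}\tag{A2}$$

These are rational functions of $U$ and $V$, since $s^2=(1-U^2)(1-V^2)$. Differentiating,

$$\kappa=\tfrac\chi2\sin\sigma\;k(U,V),\qquad k=\frac{VB}\Delta-\partial_U\frac A\Delta-(1-V^2)\,\partial_V\frac B\Delta. \tag{A3}$$

**Part 1.** By (A3), $\kappa=0$ on $\sigma=0$. At $(U,V)=(0,1)$, (A2) gives

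$$A=\frac43-\frac{2\chi}{k_x+2\chi}>0,\qquad B=2h,\qquad A_U=\frac{2h}{1+\alpha},\qquad \Delta_U=\frac{2h\chi}{1+\alpha}.$$

Hence

$$\Delta^2k(0,1)=\frac{2h}{1+\alpha}(\alpha\Delta+\chi A)>0, \tag{A4}$$

so $\kappa$ is not identically zero.

At the straight shape, (A1) gives $b_x=0$, $b_y=-p\,d\sigma$ and $a=q\,d\delta$, where

$$p=\frac{\chi}{k_y+2\chi},\qquad q=\frac{\chi(h+\frac23)}{J},\qquad J=m+2\chi\big(h^2+h+\tfrac13\big).$$

To first order in the angles, and up to an exact form, the first row of (A1) gives

$$(k_x+2)\,b_x=2\varepsilon p\,\delta\,d\sigma+(\chi+2\varepsilon h)\,q\,\sigma\,d\delta .$$

By (5),

$$\operatorname{Re}\tau(0,0)=\frac{(\chi+2\varepsilon h)q-2\varepsilon p}{k_x+2}-pq=\frac{\chi\,T(h)}{(k_x+2)(k_y+2\chi)J},$$

where

$$T(h)=\big(h+\tfrac23\big)\big[\chi(k_y-k_x)+2\varepsilon hk_y\big]+\tfrac23\varepsilon\chi h-2\varepsilon m .$$

Now hold $k_x,k_y,m$ fixed. The shift $\delta\mapsto\delta+\pi$ reverses both normals $\mathbf n_j$. In (2), this is equivalent to replacing $(u,v,h)$ by $(-u,-v,-h)$. Thus $\operatorname{Re}\tau(0,\pi)$ is a nonzero multiple of $T(-h)$. Since

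$$T(h)-T(-h)=2h\chi(k_y-k_x)+\tfrac83\varepsilon hk_y+\tfrac43\varepsilon\chi h>0,$$

the values $\tau(0,0)$ and $\tau(0,\pi)$ cannot both vanish.

**Part 2.** At $(U,V)=(1,0)$, where $G=\chi/\varepsilon$, (A2) gives

$$A=\tfrac43,\qquad B=\frac{2h}{1+\alpha},\qquad \Delta=m+2h^2+\tfrac23\chi,$$

$$A_U=2\beta G,\qquad B_V=\frac{(\alpha-\beta)G}{1+\alpha},\qquad \Delta_U=\beta\chi G-\frac{4\varepsilon h^2}{1+\alpha},\qquad \Delta_V=2h\chi .$$

Therefore

$$\Delta^2k(1,0)=-\frac{4\chi(m+2h^2)}{k_y+2}-\frac{(\alpha-\beta)G\Delta}{1+\alpha}+\frac{4h^2(4-\chi)}{3(1+\alpha)} .$$

This is negative whenever $3\chi(m+2h^2)\ge(4-\chi)h^2(k_y+2)$. By (1), that inequality reads

$$2\chi^2\rho h^3+4\chi Kr_s^2+6\chi h^2\ \ge\ (4-\chi)\big(2\chi\rho h^3+Kh^2+2h^2\big).$$

It holds term by term if $\chi\ge2$ and either $K=0$ or $r_s\ge h/2$. So $\kappa<0$ at points with $\sigma>0$ near $(\sigma,\delta)=(0,\pi/2)$. By (A4), $\kappa>0$ near $(\pi/2,0)$. Both points belong to $\Sigma$ when $\phi_{max}\ge\pi/2$.

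**Part 3.** For equal links, $\alpha=\frac23$, $\beta=\frac12$, $\nu=-\frac13$, $m'=0$ and $G=2+UV$. Put $(\hat A,\hat B,\hat\Delta)=\det\mathbf M\cdot(36A,36B,12\Delta)$. Then $a=(\hat A\,d\delta-s\hat B\,d\sigma)/(3\hat\Delta)$, where

$$\begin{aligned}
\hat A&=36+36U^2+42UV-4V^2+8U^4+18U^3V-4U^2V^2-6UV^3,\\
\hat B&=54-18U^2+12UV+6V^2,\\
\hat\Delta&=33+4U^2+28UV-8V^2+3U^4+12U^3V+14U^2V^2-4UV^3-V^4 .
\end{aligned}$$

Formula (A3) becomes $\kappa=-4\sin\sigma\,\Pi/(3\hat\Delta^2)$, with

$$4\Pi=\hat\Delta\big(\hat A_U-V\hat B+(1-V^2)\hat B_V\big)-\hat A\hat\Delta_U-(1-V^2)\hat B\hat\Delta_V .$$

Expanding,

$$\begin{aligned}
\Pi={}&-(36V+272V^3+28V^5)+U(243-424V^2-151V^4-4V^6)\\
&-U^2(12V+148V^3+8V^5)+U^3(132-154V^2-8V^4)\\
&+U^4(96V-48V^3)+U^5(25+44V^2)+24U^6V .
\end{aligned}$$

In particular, $\Pi(1,V)$ is the polynomial $\Pi_1(V)$ of (6).

Let $0<U\le1$ and $\frac12\le V\le1$, and consider $\partial_U(\Pi/U)$. The terms of $\Pi$ of degrees 0 and 2 in $U$ together contribute at least $124V^3$. The term of degree 3 contributes at least $-60V^2$. All other contributions are nonnegative. The derivative is therefore positive, and

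$$\Pi(U,V)\le U\,\Pi_1(V).$$

If $\phi_{max}<\phi^*$, then $U>0$ and $V>V^*$ on $\Sigma$. Hence $\Pi<0$ and $\kappa/\sigma>0$ there. On $[0,1]^2$ we have $\hat\Delta\ge20$, $|\hat A|\le140$ and $|\hat B|\le72$. Each of $\sigma$ and $\delta$ has total variation $2\phi_{max}$ along $\partial\Sigma$, and $\phi^*<0.82$. Thus

$$\iint_\Sigma\kappa=\oint_{\partial\Sigma}a\le2\phi_{max}\cdot\frac{140+72}{60}<5.8<2\pi .$$

If $\phi_{max}>\phi^*$, then $\Pi_1(\cos\delta)$ takes both signs for $0<\delta<\phi_{max}$. Hence $\kappa$ takes both signs at interior points near the axis $\sigma=0$. ∎

## Appendix B. Proof of the sharpness of the range

This appendix completes the proof of Theorem 1. We use standard facts on curves in punctured discs and Dehn twists [16]. We first show that a path in a graph can be followed by a simple arc whenever its homotopy class permits.

**Lemma 3.** *Let $\Gamma$ be a finite connected polygonal graph in a convex polygon $\Omega$. Let $\gamma$ be a crosscut of $\Omega$ that joins two vertices of $\Gamma$ and lies in a thin regular neighborhood of $\Gamma$. Let $\hat\gamma$ be the edge path without backtracking that is homotopic to $\gamma$ in this neighborhood. Then there are polygonal crosscuts with the same endpoints that converge uniformly to $\hat\gamma$, with lengths converging to its length.*

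*Proof.* The neighborhood consists of small discs about the vertices and thin bands along the edges. Isotope $\gamma$ so that it crosses the middle cross-sections of the bands as few times as possible. Two consecutive crossings of one cross-section in opposite directions would bound a bigon, and an innermost bigon could be removed. So $\gamma$ traverses the bands in the order given by $\hat\gamma$.

Make the strands in each band parallel to its edge, and make the pieces in the discs polygonal. Now shrink all discs toward their vertices by a common factor, extending the parallel strands accordingly. The arc remains simple, and the total length inside the discs tends to zero. ∎

**Step 1: Discretization.** Fix $\epsilon>0$. By Lemma 2, tile $\Omega$ by $n\ge3$ triangles $T_j$ with

$$\sum_jQ(T_j)<\epsilon,\qquad \theta_j=\iint_{T_j}\kappa<\epsilon .$$

Let $\Gamma$ be the union of their boundaries, with $\Phi_0$ and $\Phi_1$ marked as vertices. Puncture each tile once. The punctured polygon retracts onto $\Gamma$.

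Choose standard generators $\lambda_1,\dots,\lambda_n$ of its fundamental group at $\Phi_0$, represented by loops in $\Gamma$, and number the tiles accordingly. Then $\lambda_j$ is conjugate to $\partial T_j$ and $\lambda_1\cdots\lambda_n\simeq\partial\Omega$. For each $0<k<n$, some crosscut $\gamma$ from $\Phi_0$ to $\Phi_1$ satisfies $\gamma_\partial\gamma^{-1}\simeq\lambda_1\cdots\lambda_k$.

Bending an interior edge slightly transfers rotation between two adjacent tiles. Such transfers produce every small change of $(\theta_j)$ that preserves the sum. We may thus assume that no $\theta_j+\theta_{j+1}$ is a rational multiple of $\pi$, while keeping the two inequalities above.

The Dehn twist about the punctures $j$ and $j+1$ conjugates both $\lambda_j$ and $\lambda_{j+1}$ by $\lambda_j\lambda_{j+1}$, and fixes the other generators. It is a homeomorphism that fixes $\partial\Omega$, so it maps crosscuts to crosscuts. Let $(\lambda_j')$ be any tuple obtained by a sequence of these moves and their inverses. By Lemma 3, $g(\lambda'_1\cdots\lambda'_k)$ is a limit of motions $g(\gamma_\partial\gamma^{-1})$ of polygonal crosscuts.

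**Step 2: A unitary action.** The moves preserve the angles $\theta_j$ and the product of the generators. We follow their action on the centers $c_j$, measured relative to the center $c$ of $\partial\Omega$. The center of a product is a linear combination of the $c_j$, with coefficients summing to one. So the vector $(c_j)$ lies in the $(n-1)$-dimensional subspace $H\subset\mathbb C^n$ on which the full product has center zero.

The proof of Lemma 1 uses only planar trajectories, so it applies to arbitrary centers. Applying it repeatedly shows that

$$F=\sum_jS(\lambda_j)-S(\lambda_1\cdots\lambda_n)$$

is a nonnegative Hermitian form in $(c_j)$, which may be evaluated with any bracketing of the product. It vanishes only when all centers coincide, so it is positive definite on $H$. By (9), its value at the initial centers is

$$F_0=Q(\Omega)-\sum_jQ(T_j)>Q(\Omega)-\epsilon .$$

The $j$th move rotates $c_j$ and $c_{j+1}$ by the angle $\theta_j+\theta_{j+1}$ about the center of $\lambda_j\lambda_{j+1}$. This is a linear map of $H$. It preserves $F$, as one sees by bracketing $\lambda_j\lambda_{j+1}$ first. It fixes the hyperplane $\{c_j=c_{j+1}\}$ pointwise.

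Let $L_j\subset H$ be the line on which the center of $\lambda_j\lambda_{j+1}$ and all $c_i$ with $i\ne j,j+1$ vanish. The move multiplies $L_j$ by $e^{i(\theta_j+\theta_{j+1})}\neq1$. Hence $L_j^\perp=\{c_j=c_{j+1}\}$. A nonzero vector of $L_j$ has nonzero entries exactly in positions $j$ and $j+1$.

**Step 3: Density.** Let $\mathfrak g$ be the Lie algebra of the closure of the group generated by the moves in $\mathrm U(H)$. By irrationality, $\mathfrak g$ contains $ivv^*$ for every $v\in L_j$, where adjoints are taken with respect to $F$.

Put $H_j=L_1+\dots+L_j$. We show by induction that $\mathfrak u(H_j)\subset\mathfrak g$, the case $j=1$ being clear. A nonzero $v\in L_{j+1}$ has $c_j=0\ne c_{j+1}$ and $c_{j+2}\ne0$. It is therefore neither orthogonal to $H_j$ nor contained in it. Write $v=v'+v''$ with $v'\in H_j$ and $v''\perp H_j$, both nonzero.

The bracket of $ivv^*$ with $i$ times the orthogonal projection onto $H_j$ is $\pm(v'v''^*-v''v'^*)$. Conjugating by $\mathrm U(H_j)$ and scaling gives $xv''^*-v''x^*\in\mathfrak g$ for every $x\in H_j$. Subtracting such an element and $iv'v'^*$ from $ivv^*$ leaves $iv''v''^*\in\mathfrak g$. Together with $\mathfrak u(H_j)$, these elements span $\mathfrak u(H_{j+1})$.

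Since $H_{n-1}=H$, the moves generate a dense subgroup of $\mathrm U(H)$. The orbit of the initial centers is therefore dense in the sphere $F=F_0$.

**Step 4: The attained motions.** Fix $0<k<n$ and let $\theta=\theta_1+\dots+\theta_k$. The quantity

$$Z=z(\lambda_1\cdots\lambda_k)-c(1-e^{i\theta})$$

is a linear functional on $H$. By Lemma 1,

$$F=F'+F''+\frac{|Z|^2}{f(\theta,\Theta-\theta)},$$

where $F',F''\ge0$ are the corresponding forms for the first $k$ and the last $n-k$ loops. Both vanish on the line in $H$ where $c_1=\dots=c_k$ and $c_{k+1}=\dots=c_n$. Hence $Z$ has squared norm exactly $f(\theta,\Theta-\theta)$. Since $\dim H\ge2$, it maps the sphere $F=F_0$ onto the full disc

$$|Z|^2\le F_0\,f(\theta,\Theta-\theta).$$

By Steps 1 and 3, every motion with this $\theta$ and with $Z$ in this disc is a limit of motions of polygonal crosscuts. As $k$ varies, the values of $\theta$ are $\epsilon$-dense in $[0,\Theta]$. Letting $\epsilon\to0$ gives all of (11). ∎
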